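\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rml}{\mathrm{rml}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{Minimum-Size Recursive McCormick Linearization in Fixed Degree:\\
Square-Root Hardness and a Nearly Matching Algorithm\\ with Overlapping Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Recursive McCormick Linearization (RML) builds the terms of a multilinear program from shared bilinear products. Finding an RML of minimum size is NP-hard, and in degree $d$ the term-by-term construction is within a factor $d-1$ of the minimum. We study how much of this factor can be removed in polynomial time when $d$ is fixed. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the minimum cannot be approximated within $d^{1/2-\varepsilon}$, for every $\varepsilon>0$ and every sufficiently large fixed $d$. This holds even if the algorithm may multiply factors that share variables, which is valid for programs over $\{0,1\}^n$ and for unconstrained programs over $[0,1]^n$. With that freedom the exponent $1/2$ is exact: a greedy algorithm finds a linearization that is at most $O(\sqrt d\log d)$ times as large as a minimum-size RML. If the output must itself be an RML, we obtain the ratio $O(d/\log d)$, and the exact exponent remains open. The lower bound also applies to the Minimum AND-Circuit problem.
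\end{abstract}

\section{Introduction}

This article studies how small a linearization of a multilinear program can be found efficiently. A \emph{multilinear program} (MLP) of degree at most $d$ is a problem
\begin{equation}\label{mlp}
\min_{x}\; f(x)=\sum_{i=1}^m\alpha_i\prod_{j\in J_i}x_j
\end{equation}
over $[0,1]^n$ or $\{0,1\}^n$, where the sets $J_i\subseteq[n]$ are distinct and have at most $d$ elements.

Global solvers relax \eqref{mlp} by assembling each term from products of two factors, with one artificial variable per product. Raghunathan, Cardonha, Bergman and Nohra \cite{RCBN} call the result a \emph{Recursive McCormick Linearization} (RML) and ask for one with as few products as possible. They prove that this is NP-hard for $d=3$, and they give an exact mixed-integer model whose size is polynomial for fixed $d$. At the other extreme, assembling each term separately loses a factor of at most $d-1$. We ask where between $1$ and $d-1$ the limit of polynomial-time algorithms lies.

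In an RML the two factors of a product have no variable in common. For \eqref{mlp} this restriction can be dropped, because the minimum is attained at a binary point, where $x_j^2=x_j$.

\begin{example}
Let $f=x_2x_3+x_3x_4+x_1x_2x_3+x_3x_4x_5-x_1x_2x_3x_4x_5$. The first four terms take one product each. At binary points the last term is the product of the two cubic terms, so five products suffice. An RML needs six, since no two of the variables and smaller terms partition $\{1,\dots,5\}$.
\end{example}

We measure every algorithm against the size of a minimum RML and obtain the following results.
\begin{itemize}
\item \textbf{Algorithms.} For fixed $d$, a deterministic polynomial-time algorithm attains the ratio $O(\sqrt d\log d)$ with overlapping factors. A variant returns an RML and attains the ratio $O(d/\log d)$ (Theorem~\ref{thm:alg}).
\item \textbf{Hardness.} For every $\varepsilon>0$ and every large fixed $d$, attaining the ratio $d^{1/2-\varepsilon}$ is NP-hard under randomized reductions, with or without overlapping factors (Theorem~\ref{thm:hard}).
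\item \textbf{Threshold.} Consequently, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and factors may overlap in the output, the best ratio is $d^{1/2+o(1)}$ (Corollary~\ref{cor}).
\end{itemize}

Related work is discussed in \S\ref{sec:lit}, and \S\ref{sec:def} fixes the definitions. The algorithms are in \S\ref{sec:alg} and the reduction is in \S\ref{sec:hard}. Open questions appear in \S\ref{sec:conc}. The appendix proves three lemmas used by the reduction.

\section{Literature Review}\label{sec:lit}

Recursive linearization goes back to McCormick \cite{McC}. After \cite{RCBN}, Khajavirad \cite{Kha} showed that the extended flower relaxation implies every RML. Schutte and Walter \cite{SW} proved that it equals their intersection, and they also studied linearizations with overlapping factors, which they call non-partitioning. These papers concern strength rather than size.

The size problem is known in circuit complexity under other names. With disjoint factors it is Ensemble Computation \cite{GJ}, or the minimization of cancellation-free linear straight-line programs, which has no approximation scheme unless $\mathrm P=\mathrm{NP}$ \cite{BMP}. With overlapping factors it is the Minimum AND-Circuit problem, whose approximability was raised by Charikar et al.\ \cite{Cha}. The closest work to ours is that of Arpe and Manthey \cite{AM} on AND-circuits. For $d=3$ they prove hardness within $1.0051$ and give the ratio $1.278$. For general $d$ they give the ratio $d-3/2$. We know of no earlier hardness factor for the total size in fixed degree that grows with $d$, and of no earlier ratio $o(d)$. Find et al.\ \cite{Find} compare the two circuit models. Our way of charging entries to wires is related to the proof of their direct sum theorem.

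Our algorithms combine the greedy covering method \cite{Chv} with Lupanov's precomputed tables \cite{Lup}. The reduction starts from the 2-to-1 Games Theorem \cite{DKKMS,KMS} and borrows several further ideas. Lemma~\ref{lem:game} adapts the reduction of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}. Recording inconsistent answers as zeros of a matrix comes from \cite{FGLSS}, and checking many sums of a few answers comes from \cite{ST}. The patterns of Lemma~\ref{lem:pat} are a variant of the unambiguous DNFs of Balodis et al.\ \cite{Bal}, which follow G\"o\"os \cite{Goos} and use the cheat sheets of \cite{ABK}. We also use the uniformization of \cite{ANSTV}, the conditioning argument of \cite{RT}, and random sparsification of games as in \cite{DKR}.

\section{Linearizations of Multilinear Programs}\label{sec:def}

We identify a product of variables with its index set. A \emph{triple} $(J,J',J'')$ consists of a \emph{head} $J''$ and two \emph{tails} $J,J'$, which are proper subsets of $J''$ with $J\cup J'=J''$.

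\begin{definition}
A \emph{linearization} of $f$ is a set of triples in which every $J_i$ and every tail is either a singleton or the head of a triple. It is an \emph{RML} if the two tails of each triple are disjoint. Its \emph{size} is the number of triples. We write $\lin(f)$ and $\rml(f)$ for the minimum size of a linearization and of an RML.
\end{definition}

The quantity $\rml(f)$ is the one minimized in \cite{RCBN}, and $\lin(f)\le\rml(f)$ is the size of a minimum AND-circuit for the terms of $f$. With $y_{\{j\}}=x_j$, each triple contributes the inequalities
\[
0\le y_{J''},\qquad y_{J''}\le y_J,\qquad y_{J''}\le y_{J'},\qquad y_J+y_{J'}-1\le y_{J''}.
\]
For binary $x$ they force $y_J=\prod_{j\in J}x_j$, whether or not tails overlap. A multilinear function attains its minimum over $[0,1]^n$ at a vertex. Hence every linearization gives an exact mixed-binary formulation of \eqref{mlp} and a valid LP bound.

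Logarithms are binary unless stated otherwise. The \emph{density} of a subset of a finite set is the fraction of the elements that it contains.

\section{Approximating the Minimum Linearization}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Given an MLP of degree at most $d$, where $d\ge2$, one can compute deterministically, in time $2^{O(\sqrt d\log d)}\mathrm{poly}(n,m)$,
\begin{enumerate}
\item[(a)] a linearization of size $O(\sqrt d\log d)\cdot\rml(f)$, and
\item[(b)] an RML of size $O(d/\log d)\cdot\rml(f)$.
\end{enumerate}
\end{theorem}

We discard linear terms, so that $\rml(f)\ge m$, and put $k=\lceil\sqrt d\,\rceil$. The first step shows that a minimum RML can be flattened.

\begin{lemma}\label{lem:flat}
There is a family of at most $\rml(f)$ sets, each with at most $2k$ elements, such that every $J_i$ is a disjoint union of at most $3k$ of them.
\end{lemma}

\begin{proof}
In a minimum RML each set is the head of at most one triple. Call a set \emph{heavy} if it has more than $k$ elements. A heavy set is an \emph{end}, a \emph{link} or a \emph{fork} if it has zero, one or two heavy tails. From a link $A$, descend along heavy tails to the first set $A^*$ that is not a link or satisfies $|A\setminus A^*|\ge k$. Each step removes at most $k$ elements, so $|A\setminus A^*|<2k$. The family consists of the ends, the sets $A\setminus A^*$ for links $A$, and the terms that are not heavy. Each head contributes at most one member.

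Split a heavy term recursively. At a fork, continue in both tails. At a link $A$, output $A\setminus A^*$ and continue in $A^*$. At an end, output the end. The pieces partition the term. At most $d/k\le k$ of them have $k$ or more elements, and these include all ends. Each smaller piece is followed immediately by its own end or fork, and there are fewer forks than ends. So there are at most $3k$ pieces.
\end{proof}

\subsection{Greedy Covering}

An \emph{incidence} is a pair $(i,j)$ with $j\in J_i$. A \emph{move} is a pair $(I,B)$ of nonempty sets such that $|B|\le2k$ and $B\subseteq J_i$ for all $i\in I$. It covers the incidences $I\times B$ and costs $|I|+|B|-1$. The algorithm repeatedly takes the move with the lowest cost per newly covered incidence, until all incidences are covered. There are at most $m2^{O(\sqrt d\log d)}$ candidates for $B$. For each of them the best $I$ is found by sorting the terms that contain $B$ by their number of uncovered incidences in $B$.

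\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
By Lemma~\ref{lem:flat}, all incidences can be covered at cost at most $Z=5k\cdot\rml(f)$. A single incidence can be covered at cost $1$. So when $U$ incidences are uncovered, the chosen move costs at most $\min\{1,Z/U\}$ per new incidence. The total cost is at most
\[
\sum_{U=1}^{md}\min\{1,Z/U\}\le Z(1+\ln d).
\]
Build each chosen $B$ with $|B|-1$ triples. Build each $J_i$ by successive unions of the sets $B$ chosen for it, omitting unions of nested sets. The number of triples is at most the total cost.
\end{proof}

\subsection{Removing the Overlaps}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
For a chosen move $(I,B)$ and $i\in I$, let $C\subseteq B$ be the set of elements newly covered in $J_i$. The nonempty sets $C$ obtained for $i$ partition $J_i$. We assemble them from tables of subsets of $B$.

Number the elements of $B$. A subset at positions $p_1<\dots<p_r$ has the \emph{gaps} $p_1,p_2-p_1,\dots,p_r-p_{r-1}$. Give a gap $g$ the weight $\log(4g^2)$. Call the subset \emph{short} if its gaps other than the first have total weight at most $\lambda=\frac14\log d$. Since $\sum_g1/(4g^2)<1/2$, the sum of $2^{-\text{weight}}$ over all finite gap sequences is at most $2$. Hence $B$ has at most $2^{\lambda+1}|B|$ short subsets. Removing the last element keeps a subset short, so each takes at most one triple with disjoint tails. Over all moves, these tables take $O(d^{1/4}Z\log d)$ triples.

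Cut each $C$ from left to right into maximal short runs. Every run but the last, together with the gap that follows it, has weight above $\lambda$. So there are at most $1+W(C)/\lambda$ runs, where $W(C)$ is the total weight of the gaps of $C$. Consider a move that covers $N$ new incidences when $U$ are uncovered. Its sets $C$ have $N$ gaps in all, with sum at most $|I||B|\le 2kNZ/U$. By concavity their total weight is at most $N(2+2\log(2kZ/U))$. As $md\le2kZ$,
\[
\sum_CW(C)\le\sum_{U=1}^{2kZ}\Bigl(2+2\log\frac{2kZ}U\Bigr)=O(kZ).
\]
Joining the runs of each term gives an RML of size $O(d^{1/4}Z\log d+kZ/\lambda)=O(d/\log d)\cdot\rml(f)$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$. Given an MLP of degree at most $d$ and an integer $z$, it is NP-hard under randomized polynomial-time reductions to distinguish
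\[
\rml(f)\le z\qquad\text{from}\qquad\lin(f)>d^{1/2-\varepsilon}z .
\]
\end{theorem}

Since $\lin(f)\le\rml(f)$, the two theorems give the following.

\begin{corollary}\label{cor}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ and every large fixed $d$, neither $\rml(f)$ nor $\lin(f)$ can be approximated within $d^{1/2-\varepsilon}$ in polynomial time on MLPs of degree at most $d$. Let $\rho(d)$ be the infimum of the numbers $\rho$ for which a polynomial-time algorithm always finds, on such MLPs, a linearization of size at most $\rho\cdot\rml(f)$. Then $\rho(d)=d^{1/2+o(1)}$.
\end{corollary}

The reduction builds a bipartite graph of degree about $K\approx\sqrt d$. Each left vertex owns about $K$ terms and each right vertex owns about $K$ variables.If the underlying game is nearly satisfiable, each vertex builds a few shared products, selected by its labels. Each edge then needs only $K^{o(1)}$ more triples.

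Otherwise, shared products do not fit together across most edges, and an average edge needs $K^{1-o(1)}$ triples. The main difficulty is to prove this for arbitrary shared products, which need not resemble the intended ones.

\subsection{Three Ingredients}

The next three lemmas are proved in the appendix. A \emph{shift game} over a finite $\F_2$-vector space $\Gamma$ is a bipartite multigraph without isolated vertices, with a shift $c_e\in\Gamma$ on each edge. It is essential that $\Gamma$ does not depend on $\eta$ below.

\begin{lemma}[Shift games]\label{lem:game}
For every $\Gamma$ and every $\eta>0$, it is NP-hard to distinguish the following two kinds of shift games.
\begin{itemize}
\item \emph{Yes:} Each left vertex can be given one label in $\Gamma$, and each right vertex at most four, so that a fraction at least $1-\eta$ of the edges are \emph{satisfied}. An edge $e=uv$ is satisfied if the label of $u$ and some label of $v$ sum to $c_e$.
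\item \emph{No:} For every linear surjection $\varphi:\Gamma\to\F_2^r$ and every map $g$ from the vertices to $\F_2^r$, the fraction of edges $e=uv$ with $g(u)+g(v)=\varphi(c_e)$ is at most $2\cdot2^{-r/12}$.
\end{itemize}
\end{lemma}

The second lemma will keep the factors disjoint in the Yes case. A \emph{pattern} is a pair $\tau=(P,N)$ of disjoint subsets of $[t]$ with $P\ne\emptyset$. For a fixed integer $\kappa$, a \emph{$\tau$-fan} is a set of $\kappa$ words in $[q]^t$ that coincide on $N$ and differ pairwise in every coordinate of $P$.

\begin{lemma}[Patterns]\label{lem:pat}
There are integers $t,w,D$ with $D/w$ arbitrarily large, and a family $\cP$ of patterns with $|P\cup N|\le w$, with the following properties.
\begin{enumerate}
\item[(a)] For each $\Theta\subseteq[t]$, at most one $(P,N)\in\cP$ has $P\subseteq\Theta$ and $N\cap\Theta=\emptyset$.
\item[(b)] For every $\kappa$ and all large $q$ there is a set $X\subseteq[q]^t$ of $q^D$ words such that, whenever $X_1,X_2\subseteq X$ have at least $q^{w+1}$ words each, there is a $\tau\in\cP$ for which both contain a $\tau$-fan.
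\end{enumerate}
\end{lemma}

The third lemma recovers labels from arbitrary dense sets. Let $\Gamma_0$ be a finite $\F_2$-vector space and let $P$ be a nonempty finite set. Let $G$ be the group of $P$-indexed tuples of affine functions $\Gamma_0\to\F_2$. We write $\one\in G$ for the tuple of constant functions $1$, and $g^c(a)=g(a+c)$ for translates.

\begin{lemma}[Decoding]\label{lem:dec}
For every $C\ge1$ there are an integer $L\ge2$ and a number $\gamma>0$, independent of $\Gamma_0$ and $P$, with the following property. To each $A\subseteq G^L$ of density at least $2^{-CL}$ one can assign a random element $a(A)\in\Gamma_0$ so that, for any two such sets $A,B$ and any $c\in\Gamma_0$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $g_l+g_{l'}+(g'_l+g'_{l'})^c=\one$ for some $g\in A$, $g'\in B$ and $l\ne l'$;
\item[(ii)] independent samples satisfy $a(A)+a(B)=c$ with probability at least $\gamma$.
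\end{enumerate}
\end{lemma}

\subsection{The Construction}

\paragraph{Parameters.}
Let $0<\varepsilon<1/2$. Take $t,w,D,\cP$ from Lemma~\ref{lem:pat} with
\begin{equation}\label{eq:D}
D-3w-7\ge(1/2-\varepsilon)(2D+2),
\end{equation}
and put $R=|\cP|$. Take $L,\gamma$ from Lemma~\ref{lem:dec} with $C=9tw$. Choose $\ell$ with
\begin{equation}\label{eq:ell}
4\gamma^{-1/2}2^{-\ell/24}\le2^{-5DtL},
\end{equation}
and put $\Gamma_0=\F_2^\ell$ and $\kappa=2^{\ell wL}+2$. All of these depend only on $\varepsilon$.

Let $s$ be a sufficiently large multiple of $4$, and put
\[
q=2^{tsL},\qquad K=q^D,\qquad\Gamma=\Gamma_0^s,\qquad\eta=\frac1{100(Kq)^2}.
\]
We call the $s$ factors of $\Gamma$ \emph{blocks}. Let $X$ be the set of $K$ words from Lemma~\ref{lem:pat}(b).

\begin{lemma}\label{lem:Q}
There are linear functionals $Q(i,b,h,l)$ on $\Gamma_0$, for $i\in[t]$, $b\in[q]$, $h\in[s]$ and $l\in[L]$, such that the following holds. For every $\tau=(P,N)\in\cP$ and every $\tau$-fan $Y$, the set
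\[
\bigl\{(Q(i,\xi_i,h,l))_{i\in P,\,l\in[L]}:\xi\in Y\bigr\}
\]
has density at least $2^{-8twL}$ among all such arrays of functionals, for at least $3s/4$ blocks $h$.
\end{lemma}

\begin{proof}
Choose the functionals independently and uniformly. A failure is witnessed by $P$, the restriction of $Y$ to $P$, a set of $s/4$ blocks, and for each of these blocks a set of density below $2^{-8twL}$ that contains the $\kappa$ arrays. There are at most $2^tq^{w\kappa}2^s2^{s2^{\ell wL}}$ possible witnesses. The arrays are independent, because the words of a fan differ in every coordinate of $P$. So each witness occurs with probability at most $2^{-8twL\kappa s/4}=q^{-2w\kappa}$. By the choice of $\kappa$, the union bound is below $1$.
\end{proof}

\paragraph{Points.}
Let $\Omega=X\times\F_2^{t\times s\times L}$, so that $|\Omega|=Kq$. A \emph{point} $\omega=(\xi,\beta)\in\Omega$ carries the affine functions
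\[
\omega[i,h,l]=Q(i,\xi_i,h,l)+\beta_{ihl}
\]
on $\Gamma_0$. Its \emph{color} under a label $a\in\Gamma$ is the array $\omega(a)$ of the values $\omega[i,h,l](a_h)$. There are $q$ colors. For $c\in\Gamma$, let $\omega^c$ be the point with the same word $\xi$ and with offsets $\beta_{ihl}+Q(i,\xi_i,h,l)(c_h)$. Then $\omega^c(a)=\omega(a+c)$.

Two points $\omega=(\xi,\beta)$ and $\omega'=(\xi',\beta')$ \emph{agree at $i$} if $\xi_i=\xi'_i$ and $\beta_{ihl}=\beta'_{ihl}$ for all $h,l$. They \emph{clash at $i$} if, for some $h$ and some $l\ne l'$,
\[
\omega[i,h,l]+\omega[i,h,l']+\omega'[i,h,l]+\omega'[i,h,l']\quad\text{is the constant function }1.
\]
The pair is \emph{blocked by} $(P,N)$ if it clashes at every $i\in P$ and agrees at every $i\in N$. It is \emph{free} if no pattern of $\cP$ blocks it.

\paragraph{The graph.}
Take a shift game from Lemma~\ref{lem:game} with $E$ edges, and put $\nu=1000K^4E^2$. Replace each vertex $v$ by $\nu\deg(v)/E$ copies, so that each side has $\nu$ copies. For every copy of a left vertex $u$, make $K$ independent \emph{draws}. A draw picks a uniform edge $e=uv$ at $u$ and joins the copy to a uniform copy of $v$, with shift $c_e$. Every copy has expected degree $K$.

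Two given draws reach the same right copy with probability at most $E/\nu$. So the expected number of cycles of length $2$ or $4$ is at most $K^2E+K^4E^2\le\nu/500$. Delete one edge from each such cycle and call the result $H$. With probability at least $0.99$, the graph $H$ has at least $\nu K/2$ edges.

\paragraph{The program.}
There is a variable $(v,\omega)$ for every vertex $v$ of $H$ and every $\omega\in\Omega$. For every left vertex $u$ and every $\omega\in\Omega$ there is a term, with coefficient $1$, on the index set
\[
J_{u,\omega}=\{(u,\omega)\}\cup\bigl\{(v,\omega'):e=uv\text{ is an edge of }H\text{ and }(\omega,(\omega')^{c_e})\text{ is free}\bigr\}.
\]
The variable $(u,\omega)$ occurs in no other term. The degree is at most $K^2q+1$.

\subsection{A Small RML in the Yes Case}

\begin{proposition}\label{prop:yes}
In the Yes case, $\rml(f)\le\nu Kq^{2w+3}$ with probability at least $0.99$.
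\end{proposition}

\begin{proof}
Let the copies inherit the labels. By Markov's inequality, with probability at least $0.99$ at most $\nu K/|\Omega|^2$ edges of $H$ are unsatisfied.

Given a label $a$ and $\tau=(P,N)\in\cP$, partition $\Omega$ into \emph{$\tau$-boxes} according to the color under $a$ and the restriction of the word to $P\cup N$. There are at most $q^{w+1}$ boxes. Within a box, $\xi_i$ and all $\beta_{ihl}$ are constant for $i\in P\cup N$.

Let $e=uv$ be satisfied by labels $a,a'$, so that $(\omega')^{c_e}(a)=\omega'(a')$. Fix the two colors $\omega(a)$ and $\omega'(a')$, and let $\Theta$ be the set of indices $i$ at which they differ for some $h,l$. If $\omega$ and $(\omega')^{c_e}$ agree at $i$, then $i\notin\Theta$. If they clash at $i$, then $i\in\Theta$. By Lemma~\ref{lem:pat}(a), at most one pattern can block a pair with these colors. Let $\tau$ be that pattern, or any pattern if there is none. Whether the pair is free then depends only on the $\tau$-box of $\omega$ under $a$ and the $\tau$-box of $\omega'$ under $a'$. Hence
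\[
\{(\omega,\omega'):(v,\omega')\in J_{u,\omega}\}
\]
is a disjoint union of at most $q^{2w+2}$ products $S\times S'$ of boxes, each associated with one pattern.

We build the RML in three stages.
\begin{enumerate}
\item For each right vertex $v$, each of its labels and each $\tau$, build $\{v\}\times S'$ for all $\tau$-boxes $S'$. This takes at most $4R\nu|\Omega|$ triples.
\item For each left vertex $u$, each $\tau$ and each $\tau$-box $S$, join the sets $\{v\}\times S'$ over all products $S\times S'$ associated with $\tau$ on satisfied edges $uv$. This takes at most $\nu Kq^{2w+2}$ triples.
\item Build $J_{u,\omega}$ from $(u,\omega)$, the at most $R$ sets of the second stage with $\omega\in S$, and the single variables that come from unsatisfied edges. This takes at most $R\nu|\Omega|+\nu K$ triples.
\end{enumerate}
All unions are disjoint, and the total is at most $\nu Kq^{2w+3}$ for large $s$.
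\end{proof}

\subsection{No Small Linearization in the No Case}

A \emph{tag} is a triple $(\tau,\beta,Y)$, where $\tau\in\cP$, $\beta$ is an array of offsets, and $Y\subseteq X$ is a $\tau$-fan. Its points are the elements of $Y\times\{\beta\}$. There are at most $RqK^\kappa\le2^q$ tags.

Two tags \emph{fit} across an edge $e$ if they have the same pattern $(P,N)$ and there are no points $\omega$ of the first and $\omega'$ of the second such that $\omega$ and $(\omega')^{c_e}$ clash at every $i\in P$. We show that short lists of tags fit across few edges. We then extract such lists from a small linearization.

\begin{lemma}\label{lem:tags}
In the No case, if each vertex of the shift game is given one tag, then the tags fit across a fraction at most $K^{-5}$ of its edges.
\end{lemma}

\begin{proof}
For a tag with pattern $(P,N)$ and a block $h$, let $A_h\subseteq G^L$ be the set of arrays $(\omega[i,h,l])_{i\in P,\,l\in[L]}$ of its points. By Lemma~\ref{lem:Q}, $A_h$ has density at least $2^{-8twL-wL}\ge2^{-CL}$ for at least $3s/4$ blocks. Give the vertex a random label in $\Gamma$ whose entry is $a(A_h)$ in these blocks and $0$ in the others. All samples are independent.

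Suppose the tags fit across $e$. Some $s/2$ blocks are dense at both ends. In each of them, alternative (i) of Lemma~\ref{lem:dec} would give a clash at every $i\in P$, so (ii) holds. With probability at least $\gamma^{s/2}$, the two labels therefore sum to $c_e$ on these blocks.

For each of the at most $2^s$ sets of $s/2$ blocks, apply the No condition to the projection onto those blocks. If the tags fit across a fraction $\delta$ of the edges, we obtain $\delta\gamma^{s/2}\le2^{s+1}2^{-\ell s/24}$. Now use \eqref{eq:ell}.
\end{proof}

\begin{lemma}\label{lem:lists}
In the No case, the following holds with probability at least $0.99$. For all lists of tags at the vertices of $H$ with total length at most $\Lambda=\nu K/(20q)$, fewer than $\nu K/10$ edges have a fitting pair in the lists of their ends.
\end{lemma}

\begin{proof}
Fix the lists before the draws. At most $\nu/K$ copies have more than $K^2$ tags, so in expectation at most $\nu$ draws touch such a copy.

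To bound the other draws, give each vertex of the game a uniform tag from the list of a uniform copy, or any tag if that list is empty. A uniformly chosen draw is distributed as a uniform edge of the game with independent uniform copies of its ends. By Lemma~\ref{lem:tags}, it joins two lists of length at most $K^2$ that contain a fitting pair with probability at most $K^4K^{-5}$.

So in expectation at most $2\nu$ draws have a fitting pair. By the Chernoff bound, their number reaches $\nu K/10$ with probability at most $2^{-\nu K/10}$. The number of systems of lists is at most $(2\mathrm e\nu2^q/\Lambda)^\Lambda\le2^{\nu K/20}$, and a union bound finishes the proof.
\end{proof}

Let $\omega=(\xi,\beta)\in T\subseteq\Omega$. The \emph{profile} of $\omega$ in $T$ is the set of patterns $\tau=(P,N)$ for which there is a tag $(\tau,\beta,Y)$ whose points lie in $T$ and whose words coincide with $\xi$ on $N$. Fix one such tag for each pattern of the profile, and call these at most $R$ tags the \emph{tags of $(T,\omega)$}.

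We call $\omega$ \emph{typical} in $T$ if at least $q^{w+1}$ points of $T$ have the same offsets and the same profile as $\omega$. Every set has at most
\[
\theta=2^Rq^{w+2}
\]
atypical points, and the point of a singleton is atypical.

\begin{lemma}\label{lem:typ}
Let $e$ be an edge with shift $c$. Let $S,T\subseteq\Omega$ be such that $(\omega_1,\omega_2^c)$ is free for all $\omega_1\in S$ and $\omega_2\in T$. If $\omega$ is typical in $S$ and $\omega^c$ is typical in $T$, then some tag of $(S,\omega)$ and some tag of $(T,\omega^c)$ fit across $e$.
\end{lemma}

\begin{proof}
Let $X_1$ be the set of words of the points of $S$ with the offsets and profile of $\omega$. Define $X_2$ likewise from $T$ and $\omega^c$. By Lemma~\ref{lem:pat}(b), both contain a fan for the same $\tau=(P,N)$. The points of such a fan have $\tau$ in their profile. Hence so do $\omega$ in $S$ and $\omega^c$ in $T$.

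Let $\omega_1$ and $\omega_2$ be points of the $\tau$-tags of $(S,\omega)$ and $(T,\omega^c)$. At every $i\in N$, both $\omega_1$ and $\omega_2^c$ agree with $\omega$, and so with each other. Since they form a free pair, they do not clash at every $i\in P$.
\end{proof}

\begin{proposition}\label{prop:no}
In the No case, $\lin(f)>\nu K^2/q^{w+4}$ with probability at least $0.98$.
\end{proposition}

\begin{proof}
Assume that $H$ has at least $\nu K/2$ edges and satisfies Lemma~\ref{lem:lists}. Suppose that a linearization has size $\sigma\le\nu K^2/q^{w+4}$. A \emph{wire} is a pair consisting of a tail and the head of a triple. There are at most $2\sigma$ wires.

An \emph{entry} is a pair $(e,\xi)$, where $e=uv$ is an edge of $H$ and $\xi\in X$. Put $\omega=(\xi,0)$ and $\omega'=\omega^{c_e}$. A point never clashes with itself, so $(v,\omega')\in J_{u,\omega}$. Fix an increasing path of wires from $\{(v,\omega')\}$ to $J_{u,\omega}$. Its \emph{critical wire} is the wire $(A,A')$ at which the path ceases to lie inside $\{v\}\times\Omega$.

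The set $A'$ contains a variable of $v$. It also contains either $(u,\omega)$ or a variable of another neighbor of $u$. As $H$ has no cycle of length $4$, only terms of $u$ contain $A'$. As $H$ has no parallel edges, the critical wire determines $e$. For the sets $B$ of the path up to $A$, and the sets $B'$ from $A'$ on, put
\[
T(B)=\{\omega_2:(v,\omega_2)\in B\},\qquad S(B')=\{\omega_1:B'\subseteq J_{u,\omega_1}\}.
\]
These sets, and the vertices $v$ and $u$, are determined by $B$ and $B'$ respectively. Since $B\subseteq B'$, the pair $(\omega_1,\omega_2^{c_e})$ is free for all $\omega_1\in S(B')$ and $\omega_2\in T(B)$.

Call the entry \emph{lost} if $\omega'$ is atypical in $T(A)$ or $\omega$ is atypical in $S(A')$. A lost entry is determined by its critical wire and one atypical point. So at most $4\sigma\theta$ entries are lost.

Consider an entry that is not lost. Let $B$ be the first set on its path such that $\omega'$ is typical in $T(B)$. Let $B'$ be the last set such that $\omega$ is typical in $S(B')$. Add the tags of $(T(B),\omega')$ to a list $\mathcal L_\xi(v)$, and the tags of $(S(B'),\omega)$ to a list $\mathcal L_\xi(u)$. By Lemma~\ref{lem:typ}, these two lists contain a pair that fits across $e$.

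The path starts with $T=\{\omega'\}$. So $B$ has a predecessor $B^-$, and $\omega'$ is atypical in $T(B^-)$. Counting wires shows that at most $2\sigma\theta$ distinct pairs $(B,\omega')$ arise from all entries together. The path ends with $S=\{\omega\}$, so the same argument with successors gives at most $2\sigma\theta$ pairs $(B',\omega)$. The lists for all words $\xi$ thus have total length at most $4R\sigma\theta$. For large $s$,
\[
4\sigma\theta+4R\sigma\theta\le 8R2^R\,\frac{\nu K^2}{q^2}\le\frac{\nu K^2}{20q}.
\]

By averaging over the $K$ words, there is a $\xi$ whose lists have total length at most $\Lambda$ and for which at most $\Lambda$ entries are lost. These lists fit across at least $\nu K/2-\Lambda>\nu K/10$ edges. This contradicts Lemma~\ref{lem:lists}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a large $d$, let $s$ be the largest multiple of $4$ with $q^{2D+1}+1\le d$. Consecutive values of $q$ differ by the constant factor $2^{4tL}$, so $d\le q^{2D+2}$. The objects $X$, $Q$ and $\Gamma$ depend only on $\varepsilon$ and $d$, so the reduction takes polynomial time.

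Put $z=\nu Kq^{2w+3}$. By Propositions~\ref{prop:yes} and~\ref{prop:no}, with probability at least $0.98$ we have $\rml(f)\le z$ in the Yes case and $\lin(f)>q^{D-3w-7}z$ in the No case. By \eqref{eq:D}, $q^{D-3w-7}\ge d^{1/2-\varepsilon}$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time linearization strategy in fixed degree $d$, with overlapping factors allowed, loses a factor $d^{1/2+o(1)}$ against a minimum-size RML. The statement is asymptotic. The degree $d_0$ in Theorem~\ref{thm:hard} is very large, and we say nothing new about cubic or quartic programs.

Three questions remain. If the output must be an RML, our bounds are $d^{1/2-o(1)}$ and $O(d/\log d)$, and we do not know the exponent. For Minimum AND-Circuit we prove only the lower bound, because Lemma~\ref{lem:flat} uses disjointness. Finally, the reduction is randomized only in the choice of $H$, and a deterministic choice would weaken the assumption to $\mathrm P\ne\mathrm{NP}$.

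\appendix
\section{Proofs of Section~\ref{sec:hard}}

Symbols introduced in a subsection are local to it. Norms and inner products are taken under the uniform probability measure.

\subsection{Proof of Lemma~\ref{lem:game}}

We use two published results.

\emph{The 2-to-1 Games Theorem} \cite{DKKMS,KMS}. For every $\eta'>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a bipartite graph with weighted edges and a two-to-one surjection $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=uv$ if $\pi_e$ maps the label of $u$ to that of $v$. One must distinguish whether some labeling satisfies a fraction at least $1-\eta'$ of the weight, or every labeling satisfies at most $\eta'$. By rounding the weights we may assume an unweighted multigraph.

\emph{Majority Is Stablest} \cite{MOO}. For a real function $F$ on a finite power of $\Gamma$, let $W_j(F)$ be its Fourier weight on the characters that depend on exactly $j$ coordinates. The \emph{influence} of a coordinate is the weight on the characters that depend on it. For every $\Gamma$ and $\zeta>0$ there is $\vartheta>0$ such that every $[0,1]$-valued $F$ with mean $\delta$ and all influences at most $\vartheta$ satisfies
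\[
\sum_j2^{-j}W_j(F)\le\delta^{4/3}+\zeta .
\]
Here we have replaced the Gaussian stability at correlation $1/2$ by its hypercontractive upper bound $\delta^{4/3}$.

Take $\vartheta$ for $\zeta=|\Gamma|^{-4/3}$, and take a 2-to-1 game with $\eta'=\min\{\eta,\frac12\vartheta|\Gamma|^{-1/12}\}$. For each edge $e$, fix a bijection $\iota_e:\Sigma\times\{0,1\}\to\Sigma'\times[4]$ such that the first coordinate of $\iota_e(a,b)$ is $\pi_e(a)$. Order $\Sigma$ and $\Sigma'\times[4]$. For a vector $y$ over $\Gamma$, let $y_*$ be its first entry, and let $[y]$ be its class modulo constant vectors.

The shift game has one edge for each $e=uv$, each $y\in\Gamma^{\Sigma'\times[4]}$ and each $b\in\{0,1\}^\Sigma$. Define $z\in\Gamma^\Sigma$ by $z_a=y_{\iota_e(a,b_a)}$. The edge joins $(u,[z])$ to $(v,[y])$ and has shift $z_*+y_*$.

\paragraph{Yes case.}
If $u$ has label $a$, give $(u,[z])$ the label $z_a+z_*$. If $v$ has label $a'$, give $(v,[y])$ the labels $y_{(a',i)}+y_*$ for $i\in[4]$. These depend only on the classes. They satisfy every edge that comes from a satisfied $e$.

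\paragraph{No case.}
Given $\varphi$ and $g$, put $\delta=2^{-r}$. For $\lambda\in\F_2^r$, let $f_{u,\lambda}(z)$ be the indicator of $g(u,[z])+\varphi(z_*)=\lambda$, and define $f_{v,\lambda}(y)$ in the same way. Adding constant vectors shows that all these indicators have mean $\delta$. Put
\[
(U_eF)(y)=\E_bF(z),\qquad F_{v,\lambda}=\E_{e=uv}\,U_ef_{u,\lambda},
\]
where $e$ is a uniform edge at $v$. Among the edges that come from $v$, the fraction that satisfy the equation in the lemma is $\sum_\lambda\langle f_{v,\lambda},F_{v,\lambda}\rangle$.

The operator $U_e$ maps a character on $j$ coordinates to the average of $2^j$ characters on $j$ coordinates. Different characters give disjoint families. Hence $\sum_j2^jW_j(U_ef_{u,\lambda})=\delta$, and by convexity $\sum_j2^jW_j(F_{v,\lambda})\le\delta$.

Call $v$ \emph{influential} if some $F_{v,\lambda}$ has a coordinate with influence above $\vartheta$. If $v$ is not influential, then $\sum_j2^{-j}W_j(F_{v,\lambda})\le2\delta^{4/3}$. By Cauchy--Schwarz, $\|F_{v,\lambda}\|^2\le(2\delta^{7/3})^{1/2}$, and so
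\[
\sum_\lambda\langle f_{v,\lambda},F_{v,\lambda}\rangle\le\delta^{-1}\delta^{1/2}(2\delta^{7/3})^{1/4}=2^{1/4}\delta^{1/12}.
\]

The influence of $\iota_e(a,0)$, and of $\iota_e(a,1)$, on $U_ef_{u,\lambda}$ is
\[
I_{u,\lambda}(a)=\sum_{\chi\text{ depends on }a}2^{-|\chi|-1}\hat f_{u,\lambda}(\chi)^2,
\]
where $|\chi|$ counts the coordinates on which $\chi$ depends. This does not depend on $e$, and $\sum_{\lambda,a}I_{u,\lambda}(a)\le1$. Label $u$ at random, using $a$ with probability at least $\sum_\lambda I_{u,\lambda}(a)$. Label each influential $v$ by the $\Sigma'$-part of a coordinate with influence above $\vartheta$. Influences are convex, so a uniform edge at such a $v$ is satisfied with probability at least $\vartheta$.

Thus a fraction at most $\eta'/\vartheta\le\frac12\delta^{1/12}$ of the edges have an influential end. Since $2^{1/4}+\frac12<2$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:pat}}

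\paragraph{The patterns.}
Let $p$ be a large prime, and put
\[
r=\lceil2\log p\rceil,\qquad w=7pr,\qquad D=\lfloor p^{3/2}/8\rfloor .
\]
Then $D/w\to\infty$. Take $r$ copies of the plane $\F_p^2$. Each copy has one \emph{main} coordinate for each point and one for each non-vertical line. In one copy, consider two types of \emph{certificates} $(P,N)$.
\begin{itemize}
\item Type 1: $P$ consists of one line, and $N$ consists of its $p$ points.
\item Type 0: Choose two vertical lines and subsets $F_1,F_2$ of them, each of size at most $\sqrt p$. Then $P$ consists of the other points of these two vertical lines, and $N$ consists of the at most $p$ lines that meet both $F_1$ and $F_2$.
\end{itemize}
Say that two pairs \emph{contradict} if the set $P$ of one meets the set $N$ of the other. Certificates of different types contradict, because a non-vertical line either meets both $F_1$ and $F_2$ or passes through a point in the set $P$ of type 0. Each certificate has at most $3p$ coordinates, and there are at most $2^{4p}$ of each type.

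For each $\sigma\in\{0,1\}^r$, add a \emph{cell} of $4pr$ further coordinates. Let $t$ be the total number of coordinates. For each $\sigma$, encode injectively by strings in $\{0,1\}^{4pr}$ the ways of choosing a certificate of type $\sigma_h$ in every copy $h$. Each such choice gives a pattern. Its set $P$ is the union of the sets $P$ of the certificates and of the positions in cell $\sigma$ where the string is $1$. Its set $N$ is the union of their sets $N$ and of the rest of cell $\sigma$. So $|P\cup N|\le w$.

Patterns with different $\sigma$ contradict in one of the copies. Distinct patterns with the same $\sigma$ contradict in the cell. This proves (a).

\paragraph{Large sets have fans for a common pattern.}
Let $Z_1,Z_2\subseteq[q]^t$ have at least $q^{t-D}$ words each. We show that both contain a $\tau$-fan for some common $\tau$, once $q$ is large. For $A\subseteq[t]$, an \emph{$A$-fiber} of a set is a nonempty class of its words with the same restriction to $A$.

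First make each $Z\in\{Z_1,Z_2\}$ uniform. Put $M=(t\log q+1)^{2^t}$. By pigeonhole, there are numbers $n_A$ and a subset of at least $|Z|/M$ words whose $A$-fibers in $Z$ have size in $[n_A,2n_A)$ for every $A$. This subset has at most $|Z|/n_A$ fibers for each $A$. From it, repeatedly delete any $A$-fiber with fewer than $n_A/(2^{t+1}M)$ remaining words. At most $|Z|/(2M)$ words are deleted. We are left with a set $Z'$ of at least $q^{t-D-1/2}$ words, in which every $A$-fiber has size $n_Aq^{o(1)}$.

Let $\xi,\xi'$ be uniform on $Z_1',Z_2'$. With entropies $\mathsf H$ in base $q$, define for disjoint $A,B\subseteq[t]$
\[
\Delta(A\mid B)=2|A|-\mathsf H(\xi_A\mid\xi_B)-\mathsf H(\xi'_A\mid\xi'_B).
\]
This quantity is nonnegative, nondecreasing in $B$, and superadditive in $A$. It obeys the chain rule and is at most $2D+1$.

Since $2^r\ge4D+2$, some cell $\sigma$ has $\Delta(\text{cell }\sigma\mid\text{main coordinates})\le1/2$. Let $B$ consist of this cell, the points of the copies with $\sigma_h=1$, and the lines of the copies with $\sigma_h=0$. Let $F$ be the set of main coordinates $i\notin B$ with $\Delta(i\mid B)>1/2$. Then $|F|\le4D+2\le(p-1)\sqrt p$.

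In each copy with $\sigma_h=1$, choose a line outside $F$. In each copy with $\sigma_h=0$, at least two vertical lines have at most $\sqrt p$ points in $F$, and we take these points as $F_1,F_2$. Let $\tau=(P,N)$ be the resulting pattern. We claim that $\Delta(i\mid N)\le1/2$ for every $i\in P$. For a main coordinate, this holds because $i\notin F$ and $N\subseteq B$. For a coordinate of the cell, it follows from the choice of $\sigma$ by the chain rule and monotonicity.

Thus $\mathsf H(\xi_i\mid\xi_N)\ge1/2$ for all $i\in P$. By uniformity, $n_{N\cup\{i\}}/n_N\le q^{-1/2+o(1)}$. So in any $N$-fiber of $Z_1'$, each value of each coordinate in $P$ is taken by a fraction at most $q^{-1/2+o(1)}$ of the words. A $\tau$-fan can then be chosen greedily in that fiber. The same applies to $Z_2'$.

\paragraph{The set $X$.}
Call a subset of $[q]^t$ \emph{closed} if it is defined by prescribing, for each pattern $(P,N)$, a set of allowed restrictions to $P\cup N$. There are at most $2^{|\cP|q^w}$ closed sets.

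Let $X$ consist of $q^D$ independent uniform words. As $t>2D$, they are distinct with probability $1-o(1)$. A set with fewer than $q^{t-D}$ words receives $q^{w+1}$ or more of them with probability at most $1/(q^{w+1})!$. For large $q$ we can therefore fix an $X$ for which this happens to no closed set of that size.

Let $X_1,X_2$ be as in (b), and let $Z_1,Z_2$ be the smallest closed sets that contain them. Each has at least $q^{t-D}$ words, so both contain a fan for some common $\tau=(P,N)$. Being a $\tau$-fan depends only on the restrictions to $P\cup N$, and $X_1,X_2$ have the same restrictions as $Z_1,Z_2$. This proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:dec}}

Put $M=2^{24C+4}$, and choose an even $L$ with $2M/L+2M\sqrt{24C/L}\le1/8$. The \emph{truncated density} of a random element of $G$ is its density relative to the uniform measure, with all values above $M$ replaced by $0$. If the element has entropy $\log|G|-\Delta$, truncation removes mass at most $(\Delta+1)/\log M$, because $x\log x\ge-1$.

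Call a character $\psi$ of $G$ \emph{odd} if $\psi(\one)=-1$. A character has one component for each $i\in P$. For odd $\psi$, take the first component that is $-1$ on the constant function $1$. It has the form $g\mapsto(-1)^{g(a)}$ for a unique $a\in\Gamma_0$, which we call the \emph{point} of $\psi$.

\paragraph{The decoder.}
Let $g$ be uniform on $A$. Choose uniformly a pair $(V,l)$ with $V\subseteq[L]$ and $l\notin V$, and sample $g_V$. Let $f_l$ be the truncated density of $g_l$ given $g_V$. Choose each odd $\psi$ with probability $\hat f_l(\psi)^2/M$ and output its point. By Parseval these probabilities sum to at most $1$. With the remaining probability, output a uniform element of $\Gamma_0$.

The construction commutes with translation: $a(B^c)$ is distributed as $a(B)+c$. So we may assume that $c=0$. Suppose that (i) fails.

\paragraph{Conditioning.}
Let $g,g'$ be independent and uniform on $A,B$, and put $\zeta_l=(g_l,g'_l)$. Let $\Delta_r$ be the average of $2\log|G|-\mathsf H(\zeta_l\mid\zeta_V)$ over $|V|=r$ and $l\notin V$, with entropies now in bits. The sequence $\Delta_0,\dots,\Delta_{L-1}$ is nonnegative and nondecreasing. By the chain rule its sum is at most $2CL$. Hence $\Delta_{L/2}\le4C$, and some $r<L/2$ has $\Delta_{r+1}-\Delta_r\le8C/L$. This difference is the average mutual information $\mathsf I(\zeta_l;\zeta_{l'}\mid\zeta_V)$.

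Choose a uniform $V$ of size $r$ and sample $\zeta_V$. By Markov's inequality, with probability at least $1/3$ the conditional distribution satisfies
\[
\operatorname*{avg}_l\,\bigl(2\log|G|-\mathsf H(\zeta_l)\bigr)\le12C,\qquad
\operatorname*{avg}_{l\ne l'}\,\mathsf I(\zeta_l;\zeta_{l'})\le24C/L,
\]
where the indices range outside $V$. Fix such an outcome. The vectors $g,g'$ are still independent.

\paragraph{A common character.}
Let $f_l,f'_l$ be the truncated densities of $g_l,g'_l$, and put $h_l=f_l*f'_l$. On average over $l$, the two truncations together remove mass at most $(12C+2)/\log M=1/2$. So the average of $\E h_l$ is at least $1/2$, and the average of $\langle h_l,h_{l'}\rangle$ over all $l,l'$ is at least $1/4$. Since $\|h_l\|^2\le M$,
\begin{equation}\label{eq:near}
\operatorname*{avg}_{l\ne l'}\,(h_l*h_{l'})(0)\ge\frac14-\frac{2M}L .
\end{equation}

On the other hand,
\[
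(h_l*h_{l'})(\one)=\E_x\,(f_l*f_{l'})(x)\,(f'_l*f'_{l'})(x+\one),
\]
and both factors are at most $M$. As (i) fails, for each $x$ either $x$ is outside the support of $g_l+g_{l'}$, or $x+\one$ is outside the support of $g'_l+g'_{l'}$. The mass of $f_l*f_{l'}$ outside the first support is at most the total variation distance between $(g_l,g_{l'})$ and the product of its marginals. By Pinsker's inequality this is at most $\mathsf I(\zeta_l;\zeta_{l'})^{1/2}$. The same holds for $g'$. Therefore
\begin{equation}\label{eq:far}
\operatorname*{avg}_{l\ne l'}\,(h_l*h_{l'})(\one)\le2M\sqrt{24C/L}.
\end{equation}

Subtracting \eqref{eq:far} from \eqref{eq:near} gives $l\ne l'$ with $2\sum_{\psi\text{ odd}}\hat h_l(\psi)\hat h_{l'}(\psi)\ge1/8$. So one of the two indices, say $l$, satisfies
\[
\sum_{\psi\text{ odd}}\hat f_l(\psi)^2\,\hat f'_l(\psi)^2=\sum_{\psi\text{ odd}}\hat h_l(\psi)^2\ge\frac1{16}.
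\]
The decoders for $A$ and $B$ both choose any given pair $(V,l)$ with probability at least $(L2^L)^{-2}$. They therefore choose the same odd character, and output the same point, with probability at least
\[
\gamma=\frac1{48M^2(L2^L)^2}.
\]
This is (ii).\qed

\end{document}
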